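\documentclass[letterpaper]{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of the Agreement Bound for Product Societies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that each voter approves an interval or an arc of options on each of two issues, and that among any $m$ voters some $k$ can agree on both issues, where $2\le k\le m$. How many voters can be satisfied at once?
Mazur, Sondjaja, Wright, and Yarnall gave a lower bound for sufficiently large societies by combining a theorem of Berg et al.\ on intervals with a theorem of Hardin on arcs.
We give a short proof that assumes neither theorem. We lengthen the approval sets until they fit together end to end, and then take an average. The proof applies to every such society with at least $m$ voters. When $m\le 2k-2$, it also shows that some point of a toroidal spectrum is approved by at least $(n+3)/4$ of the $n$ voters, which confirms a conjecture of Mazur et al.
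\end{abstract}

\maketitle

\section{Introduction.}

A series of papers has shown that, in approval voting, agreement within small groups forces agreement in the population as a whole. Berg, Norine, Su, Thomas, and Wollan treated options arranged on a line \cite{Berg}, and Hardin treated options arranged on a circle \cite{Hardin}. Mazur, Sondjaja, Wright, and Yarnall then studied \emph{product societies}, in which two such issues are decided together \cite{Mazur}.

For example, imagine a town planning a yearly festival. Each resident names a range of acceptable dates, which is an arc of the calendar, and a range of acceptable budgets, which is an interval. A resident's approval set is thus a rectangle on a cylinder. If $k$ of every $m$ residents can agree on a date and a budget, what fraction of the town can be satisfied? The main theorem of \cite{Mazur} says that, in a large enough town, the guarantees for the two issues multiply, with a factor $\frac{k-1}{m-1}$ for a linear issue and a factor $\frac{k-1}{m}$ for a circular one.

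The multiplication is a brief step, and we keep it. The work lies in the two factors, which \cite{Mazur} quotes from earlier papers. The linear factor was obtained from the perfection of interval graphs, and the circular factor by transforming an arbitrary society into a highly symmetric one. Here both come from one picture. If all options are equally popular, then the approval sets link up end to end. On a circle they form closed loops, from which an averaging argument selects $m$ arcs that are short and spread evenly.

The next section fixes terminology and states the bounds for a single issue. Section~\ref{sec:main} proves those bounds and the product theorem from first principles, and then compares the argument with earlier work. Section~\ref{sec:special} gives consequences for cylinders and tori when $m\le 2k-2$. Statement numbers in \cite{Mazur} refer to the arXiv version.

\section{Preliminaries.}

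Our vocabulary is that of \cite{Berg, Mazur}. A \emph{society} $S$ consists of a set of \emph{platforms}, called the \emph{spectrum}, and finitely many \emph{voters}, each having an \emph{approval set} of platforms. We write $|S|$ for the number of voters. The \emph{agreement number} $a(S)$ is the largest number of voters who approve one platform, and $a(S)/|S|$ is the \emph{agreement proportion}. A \emph{subsociety} is obtained by keeping some of the voters. Throughout, $k$ and $m$ are integers with $2\le k\le m$. A society is \emph{$(k,m)$-agreeable} if it has at least $m$ voters and any $m$ of them include $k$ who approve a common platform. In particular, such a society has $a(S)\ge k$.

A society is \emph{linear} if its spectrum is a subset of $\R$ and each approval set is the intersection of the spectrum with an interval. It is \emph{circular} if its spectrum is a circle and each approval set is connected. Approval sets may be empty, and they need not contain their endpoints. The following bounds are due to Berg et al.\ \cite{Berg} and to Hardin \cite{Hardin}, respectively. We prove both in Section~\ref{sec:one}.

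\begin{theorem}[Linear and Circular Bounds]\label{thm:one}
Let $S$ be a $(k,m)$-agreeable society. Then
\[
\frac{a(S)}{|S|}\ge\frac{k-1}{m-1}\quad\text{if $S$ is linear,}
\qquad\text{and}\qquad
\frac{a(S)}{|S|}>\frac{k-1}{m}\quad\text{if $S$ is circular.}
\]
\end{theorem}

Now let $S^X$ and $S^Y$ be societies with the same voters and with spectra $X$ and $Y$. Their \emph{product} $S$ has spectrum $X\times Y$, and a voter approves $(x,y)$ exactly when that voter approves both $x$ and $y$. If $S$ is $(k,m)$-agreeable, then so are its factors $S^X$ and $S^Y$. We call $S$ a \emph{2-box} society if both factors are linear, \emph{cylindrical} if one is linear and one is circular, and \emph{toroidal} if both are circular.

\section{Agreement in Product Societies.}\label{sec:main}

\subsection{The bounds for one issue.}\label{sec:one}
We first make all platforms equally popular.

\begin{lemma}\label{lem:level}
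Let $S$ be a $(k,m)$-agreeable linear or circular society. Then the same voters form a $(k,m)$-agreeable society on $[0,1)$ or on $\R/\Z$, respectively, in which the approval sets are half-open intervals or arcs $[s,e)$, possibly empty or the whole spectrum, and every platform is approved by exactly $a(S)$ voters.
\end{lemma}

\begin{proof}
For each group of voters having a common platform, keep one such platform, and delete all platforms not kept. This preserves agreeability and $a(S)$. It leaves finitely many platforms, say $N$, in a row or a cycle, and each voter approves a block of consecutive ones.

If a platform $p$ has more supporters than a neighboring platform $q$, then some voter approves $p$ but not $q$. Add $q$ to that voter's block. This again preserves agreeability and $a(S)$. Since the blocks cannot grow forever, repeating the step eventually gives every platform $a(S)$ supporters. Finally, replace the $i$th platform by the interval $[\frac{i-1}{N},\frac{i}{N})$.
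\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $n=|S|$ and $a=a(S)$, and pass to the society of Lemma~\ref{lem:level}. Since the number of supporters is constant, as many nonempty approval sets begin at any point as end there, except at the two ends of $[0,1)$. (A whole circle begins and ends at $0$.) At each point, link the sets that end there, one to one, with the sets that begin there.

\smallskip
\emph{The line.} The intervals link into $a$ chains, each of which partitions $[0,1)$. Put any empty sets in the first chain. The $k-1$ chains with the most members contain at least $(k-1)n/a$ sets. No $k$ of these sets share a point, so there are at most $m-1$ of them. Hence $(k-1)n/a\le m-1$.

\smallskip
\emph{The circle.} The arcs link into closed loops, each of integer total length. Count each empty set as a loop by itself. A run of consecutive arcs in a loop, of total length $\ell$, is a half-open interval of length $\ell$ wound around the circle, so it covers no point more than $\lceil\ell\rceil$ times. Since whole loops have integer length, it follows that
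\begin{equation}\label{eq:even}
\text{whole loops and one further run, of total length $\lambda$, cover no point more than $\lceil\lambda\rceil$ times.}
\end{equation}

Give each arc a \emph{weight} equal to the average length of the arcs in its loop. The $n$ weights add up to the total length of all the arcs, which is $a$. Choose $m$ arcs of least weight by taking the loops in order, starting with those whose arcs are lightest. The chosen arcs have total weight at most $ma/n$, and they consist of some whole loops and $r$ arcs from one more loop $L$.

We are free to decide which $r$ arcs of $L$ to use, and we take a shortest run of $r$ consecutive arcs. The runs of $r$ arcs, one starting at each arc of $L$, use every arc of $L$ equally often, so their average length equals their common weight. The length of our run is therefore at most its weight, while the length of a whole loop equals its weight. Thus the $m$ chosen arcs have total length $\lambda\le ma/n$. Some $k$ of them share a point, so \eqref{eq:even} gives
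\[
k\le\lceil\lambda\rceil<\frac{ma}{n}+1. \qedhere
\]
\end{proof}

\begin{example}
Measure the circle in months, modulo $12$, and consider eight arcs forming the two loops
\[
[0,4),\ [4,8),\ [8,12)
\qquad\text{and}\qquad
[1,9),\ [9,14),\ [14,17),\ [17,21),\ [21,25).
\]
Every date has three supporters, and the weights in the two loops are $4$ and $4.8$ months. For $m=5$, the proof selects the first loop and the run $[14,17),[17,21)$. These five arcs total $19$ months, so no date lies in three of them, and the society is not $(3,5)$-agreeable.
\end{example}

\subsection{The bound for two issues.}
As in \cite{Mazur}, we settle the first issue by a vote and let the winners settle the second.

\begin{theorem}\label{thm:general}
Let $S$ be a $(k,m)$-agreeable product society, and let $\alpha,\beta>0$. Suppose that $S^X$ has agreement proportion at least $\alpha$, and that every $(k,m)$-agreeable subsociety of $S^Y$ has agreement proportion at least $\beta$. If $|S|\ge m/\alpha$ or $\beta\le k/m$, then
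\[
a(S)\ge\beta\,a(S^X)\ge\alpha\beta\,|S|.
\]
The first inequality is strict if all those subsocieties have agreement proportion greater than $\beta$.
\end{theorem}

\begin{proof}
Let $W$ be the set of supporters of a most popular platform $x\in X$, so that $|W|=a(S^X)\ge\alpha|S|$. If $|W|\ge m$, then $W$ forms a $(k,m)$-agreeable subsociety of $S^Y$. Hence at least $\beta|W|$ of its members (more, in the strict case) approve some $y\in Y$, and they all approve $(x,y)$. If $|W|<m$, then $|S|<m/\alpha$, so $\beta\le k/m$ and $a(S)\ge k\ge\beta m>\beta|W|$.
\end{proof}

This contains \cite[Theorem 6]{Mazur}, in which $\alpha$ and $\beta$ are the proportions that $(k,m)$-agreeability guarantees on the two spectra and $|S|\ge m/\min(\alpha,\beta)$. For lines and circles we obtain the following.

\begin{theorem}\label{thm:main}
Let $S$ be a $(k,m)$-agreeable product society.
\begin{itemize}
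\item In the 2-box case, $\displaystyle \frac{a(S)}{|S|}\ge\frac{(k-1)^2}{(m-1)^2}$.
\smallskip
\item In the cylindrical case, $\displaystyle \frac{a(S)}{|S|}>\frac{(k-1)^2}{m(m-1)}$.
\smallskip
\item In the toroidal case, $\displaystyle \frac{a(S)}{|S|}>\frac{(k-1)^2}{m^2}$.
\end{itemize}
\end{theorem}

\begin{proof}
Name the factors so that $S^Y$ is circular if either factor is. Theorem~\ref{thm:one} supplies $\alpha$ and $\beta$, and Theorem~\ref{thm:general} applies because $\frac{k-1}{m}<\frac{k-1}{m-1}\le\frac{k}{m}$.
\end{proof}

These are the bounds of \cite[Theorem 7]{Mazur}. That theorem also assumes $|S|\ge\frac{m(m-1)}{k-1}$ in the first two cases and $|S|\ge\frac{m^2}{k-1}$ in the third. Here we need only $|S|\ge m$, which is part of the definition of agreeability.

\subsection{Comparing proofs.}
Written out in full, the earlier proof of Theorem~\ref{thm:main} has three parts. For the line, Berg et al.\ form the intersection graph of the approval sets, identify its clique number with $a(S)$ by Helly's theorem, and color it using the perfection of interval graphs. For the circle, Hardin transforms the given society into a \emph{uniform} one, made of equally spaced congruent arcs, and then analyzes the agreeability of uniform societies. Mazur et al.\ combine the two results through a lemma on projections. In the proof above, Lemma~\ref{lem:level} and the linking of endpoints serve both spectra. No graphs or uniform societies appear, and the loops may have any sizes and any arc lengths.

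Several ingredients are borrowed. The case $|W|\ge m$ of Theorem~\ref{thm:general} is the argument of \cite{Mazur}. Our chains play the role of the color classes in \cite[Lemma 7]{Berg}, and the idea of counting the $k-1$ largest comes from there. Modifying a society while preserving agreeability is Hardin's strategy. Filling out a family of arcs to constant overlap and splitting it into loops is a familiar device in circular-arc coloring and periodic scheduling; see \cite{deWerra, Gertsbakh, Tucker}. The step that we have not seen elsewhere is the selection of $m$ arcs by their loop averages, which yields the circular bound directly from \eqref{eq:even}.

\section{Cylindrical and Toroidal Societies.}\label{sec:special}

For $m\le 2k-2$, Mazur et al.\ use cliques in intersection graphs to prove two further bounds, namely $a(S)\ge\frac{|S|-m+k+1}{2}$ on a cylinder and $a(S)\ge\frac{|S|-m+k+2}{4}$ on a torus \cite[Theorems 12 and 15]{Mazur}. Stronger forms of both follow from Section~\ref{sec:main}, because the condition $m\le 2k-2$ says exactly that $\frac{k-1}{m}\ge\frac12$.

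\begin{corollary}
If $m\le 2k-2$ and $S$ is a $(k,m)$-agreeable cylindrical society, then
\[
a(S)>\frac{k-1}{m}\,\bigl(|S|-m+k\bigr),
\qquad\text{and hence}\qquad
a(S)\ge\frac{|S|-m+k+1}{2}.
\]
\end{corollary}

\begin{proof}
Let $S^X$ be the linear factor, and divide its voters into $a(S^X)$ chains as in the proof of Theorem~\ref{thm:one}. We count as in \cite[Lemma 7]{Berg}. The $k-1$ largest chains have at most $m-1<2(k-1)$ members in all. One of them therefore has a single member, and so does each of the other $a(S^X)-k+1$ chains. Thus $|S|\le(m-1)+(a(S^X)-k+1)$, that is, $a(S^X)\ge|S|-m+k$. Theorems~\ref{thm:one} and~\ref{thm:general} give $a(S)>\frac{k-1}{m}a(S^X)$, which proves the first bound. The second follows because the integer $2a(S)$ exceeds $|S|-m+k$.
\end{proof}

\begin{corollary}\label{cor:torus}
If $m\le 2k-2$ and $S$ is a $(k,m)$-agreeable toroidal society, then
\[
a(S)\ge\frac{|S|+3}{4}.
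\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm:one} and~\ref{thm:general} give $2a(S^X)>|S|$ and $2a(S)>a(S^X)$. All these quantities are integers, so $4a(S)\ge 2a(S^X)+2\ge|S|+3$.
\end{proof}

Mazur et al.\ conjectured that the bound $a(S)>|S|/4$ for $(2,2)$-agreeable toroidal societies is not sharp when $|S|\equiv2\pmod 4$ \cite[Conjecture 18]{Mazur}. Corollary~\ref{cor:torus} confirms this, since it rules out $a(S)=(|S|+2)/4$. They also constructed $(2,2)$-agreeable toroidal societies with $n$ voters and agreement number $\lceil\frac{n-1}{4}\rceil+1=\lceil\frac{n+3}{4}\rceil$ \cite[Example 16]{Mazur}. By Corollary~\ref{cor:torus}, their examples have the least possible agreement number for every $n\ge2$.

\end{document}
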